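# INSTANCE-OPTIMAL FEDERATED MULTI-ARMED BANDIT VIA STRATIFIED PROBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB) problem, $N$ agents seek the arm whose reward, averaged over the agents, is largest. The agents may differ in their noise as well as in their means, so equal exploration can be wasteful. This paper determines the optimal asymptotic regret for arbitrary unknown 1-sub-Gaussian rewards. It proposes an algorithm, FedUCB-SP, that attains this regret on every instance, including the leading constant. An arm with a small gap $\Delta$ contributes at most $(2\bar\sigma^2+o(1))/\Delta$ to the coefficient of $\log T$, where $\bar\sigma\le1$ is the average of the agents' unknown standard deviations. The coefficient for the FedUCB-UE algorithm of Yan *et al.* is $32/\Delta$ and rests on a conjecture, and the best previously available one is $2/\Delta$. The same algorithm also has a finite-time bound that adapts to $\bar\sigma$. Finally, equal exploration is shown to lose a factor of exactly $N$ in the worst case, and the conjecture of Yan *et al.* is disproved.

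***Index Terms***— Federated learning, multi-armed bandit, instance optimality, stratified sampling

## 1. INTRODUCTION

A multi-armed bandit (MAB) models a learner who repeatedly chooses among actions with unknown reward distributions. Ruling out an inferior action requires trying it, and each trial adds to the regret. For a single learner, the unavoidable regret is logarithmic in the horizon, with a coefficient determined by Kullback–Leibler (KL) divergences [1, 2].

In the federated MAB (FMAB) problem, an arm's value is the average of its means at $N$ agents, which communicate periodically through a server. No agent can evaluate an arm alone. An algorithm must therefore decide both how much to explore and who should do it. Yan *et al.* [3] have proposed letting the agents explore for different durations. Their FedUCB-UE algorithm has a regret bound with leading term $\sum_{m\ne1}32\log T/\Delta_m$, provided that a conjecture on its pull counters holds. This leaves open what the best possible regret is, and how much unequal exploration can save.

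### 1.1. Related Works

**FMAB.** Shi and Shen [4], Shi *et al.* [5] and Zhu *et al.* [6] have obtained logarithmic regret with heterogeneous rewards. Zhang *et al.* [7] and Hu *et al.* [8] have given near-optimal bounds over networks. Closest to this paper, Réda *et al.* [9] have derived a lower bound for unit-variance Gaussian rewards in a more general weighted model, and Shidani and Vakili [10] have matched it up to an absolute constant. In our setting its coefficient is $\sum_{m\neq1}2/\Delta_m$. This value is attained by *pooled UCB*, in which all agents pull together and the upper confidence bound (UCB) rule of [11, Ch. 8] is applied to their average reward. We know of no better guarantee for sub-Gaussian FMAB.

**Instance-optimal MAB.** For one agent, Audibert *et al.* [12] have given variance-adaptive bounds. Panda and Agrawal [13] and Ramdas [14] have studied when the bound of [2] is attainable over general reward classes. We claim no novelty for $N=1$. Our constant is the value of a program of the type introduced by Graves and Lai [15]. We also borrow three algorithmic ideas: a confidence level driven by the number of exploration steps [16], one agent exploring while the others follow a leader [17], and tracking of a plug-in allocation [18].

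**Stratified inference.** Sampling strata in proportion to their standard deviations is due to Neyman [19], and Carpentier and Munos [20] have analyzed an adaptive version. Russac *et al.* [21] have studied pure exploration over subpopulations. Spertus *et al.* [22] have tested a stratified mean by minimizing evidence over the null, as one of our tests does. Degenne and Serré [23] have studied optimal rates in general testing and identification problems. These works concern estimation error or sample complexity.

### 1.2. Our Contribution

We propose federated UCB with stratified probing (FedUCB-SP). It uses the reward model and communication schedule of [3] and does not need the horizon.

**C1)** FedUCB-SP attains the exact optimal coefficient of $\log T$ on every sub-Gaussian instance, and we prove the matching lower bound. Neither a conjecture nor a relation between the communication period and the number of arms is needed.

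**C2)** It has a finite-time bound that is never worse than the usual order $\sum_m\log T/\Delta_m$ and that adapts to the agents' average standard deviation.

**C3)** It can outperform every consistent equal-exploration algorithm by a factor approaching $N$. We also show that the conjecture of [3] is false and that FedUCB-UE can incur polynomial regret.

## 2. PRELIMINARIES

There are $N$ agents and $M\ge2$ arms. Write $Q(g)\triangleq\int g\,dQ$, and let $\mu(Q)$ be the mean of $Q$. The class of 1-sub-Gaussian laws is
$$\mathcal P\triangleq\{Q: Q(e^{\lambda y})\le e^{\lambda\mu(Q)+\lambda^2/2}\ \ \forall\lambda\in\mathbb R\}.$$
In each round every agent pulls one arm. A pull of arm $m$ by agent $i$ returns an independent draw from an unknown $\nu_{i,m}\in\mathcal P$, with mean $\mu_{i,m}$ and standard deviation $\sigma_{i,m}\le1$. Communication takes place every $E$ rounds. We take $E\ge2$, since for $E=1$ every other communication can be skipped.

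Let $\mu_m\triangleq\frac1N\sum_i\mu_{i,m}$ and $\bar\sigma_m\triangleq\frac1N\sum_i\sigma_{i,m}$. The best arm is unique, and we label it 1. With $\Delta_m\triangleq\mu_1-\mu_m$ and pull counts $n_{i,m}(T)$, the regret is
$$R(T)\triangleq\sum_{m\ne1}\Delta_m\sum_{i=1}^N\mathbb E[n_{i,m}(T)].$$
An algorithm is *consistent* if $R(T)=o(T^a)$ for every $a>0$ on every instance. The letter $C$ denotes universal constants that may change between occurrences.

We use the Donsker–Varadhan formula [24]. For every $\nu$-integrable $g$,
$$\mathsf{KL}(\nu,Q)\ge\nu(g)-\log Q(e^g),\tag{1}$$
and the supremum of the right side over bounded continuous $g$ equals $\mathsf{KL}(\nu,Q)$. For $Q\in\mathcal P$, linear functions $g$ give
$$\mathsf{KL}(\nu,Q)\ge(\mu(Q)-\mu(\nu))^2/2.\tag{2}$$

Let $\mathcal Q(\theta)\triangleq\{Q\in\mathcal P^N:\frac1N\sum_i\mu(Q_i)\ge\theta\}$. For $m\ne1$, call $x\in(0,\infty)^N$ *feasible* if
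$$\sum_i x_i\,\mathsf{KL}(\nu_{i,m},Q_i)\ge1\qquad\forall Q\in\mathcal Q(\mu_1),$$
and define
$$c_m\triangleq\inf\Big\{\sum_ix_i: x\text{ feasible}\Big\}.\tag{3}$$
By (2) and convexity, $x_i=2/(N\Delta_m^2)$ is feasible, so $c_m\le2/\Delta_m^2$. Equality holds for unit-variance Gaussians, as is seen by shifting the means in proportion to $1/x_i$.

## 3. FEDUCB-SP ALGORITHM

FedUCB-SP finds a likely best arm by joint pulls at a low confidence level. It rules out the other arms at a high confidence level by single pulls from selected agents, called *probes*. Section 3.1 gives the main loop, and Section 3.2 explains who probes.

### 3.1. FedUCB-SP Algorithm

Epoch $r$ consists of rounds $(r-1)E+1,\dots,rE$. Each epoch has a *leader* arm, which all agents pull in the first $E-1$ rounds. This produces $K\triangleq N(E-1)$ rewards. Let $k_m$ be the number of epochs that arm $m$ has led, and let $\widehat X_m(k)$ be the average of these rewards over its first $k$ such epochs.

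**Phase 1. Initialization.** Arm $m$ leads epoch $m$ for $m\le M$, and there are no probes. The server sets the probe clock to $s=M$.

**Phase 2. Leader selection.** Before epoch $r>M$, the server computes
$$U_r\triangleq\max_m\{\widehat X_m(k_m)+\mathsf{rad}(k_m,s)\},\qquad L_r\triangleq\max_m\{\widehat X_m(k_m)-\mathsf{rad}(k_m,s)\},$$
where $\mathsf{rad}(k,s)\triangleq\sqrt{6\log(2ks)/(Kk)}$. The leader is an arm attaining $U_r$.

**Phase 3. Probing.** Each arm has two tests, with evidence functions $V_m(\theta)$ and $W_m(\theta)$ defined in (5) and (6). Arm $m$ is *cleared* in epoch $r$ if
$$\max\{V_m(U_r),W_m(U_r)\}\ge\ell_r\triangleq\log r+2\log\log r.$$
If some non-leader is not cleared, the server selects one such arm and one of its tests. The test names an agent, which pulls that arm in the last round of the epoch, and $s$ increases by one. All other pulls in the last round go to the leader, and their rewards are ignored.

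**Algorithm 1: FedUCB-SP**

```
Initialization: each arm leads one epoch; s = M
for r = M+1, M+2, ... do
  Server:
    Compute U_r, L_r and the leader
    if some non-leader m is not cleared then
        Choose a test of arm m by rule (7); the test names an agent
        s = s + 1
    Broadcast the leader and the probe request, if any
  Agent i:
    Pull the leader E-1 times
    Pull arm m if named, and the leader otherwise
    Send the mean of the E-1 leader rewards and any probe reward
end
```

### 3.2. Assigning the Probes

Fix an arm and omit its index. Each test uses only its own probes, and its evidence is $-\infty$ until it is first defined. Ties are broken by fixed measurable rules.

**Variance test.** This test runs in stages $p=1,2,\dots$ with fresh samples. Let $N_p\triangleq N2^p$. A *pair* $(X,X')$ consists of two probes by one agent. Stage $p$ first collects $2^p$ pairs from each agent. Let $\hat\sigma_i^2$ be agent $i$'s average of $(X-X')^2$, and let $\hat\sigma\triangleq\frac1N\sum_i\hat\sigma_i$. The stage then collects
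$$u_i\triangleq\lceil2^p(1+\hat\sigma_i/\hat\sigma)\rceil$$
new pairs from agent $i$, with $0/0=0$. Stage $p$ uses at most $7N_p$ probes, so stages $1,\dots,p$ use at most $14N_p$.

Writing $\mathrm{avg}_i$ for the average over agent $i$'s new pairs, set
$$\hat\mu_p\triangleq\frac1N\sum_i\mathrm{avg}_i[X],\qquad \hat v_p\triangleq\frac1N\sum_i\frac{2^p}{u_i}\mathrm{avg}_i[(X-X')^2].$$
For $\lambda>0$, let $\beta(\lambda)\triangleq4e^{-1/(16\lambda^2)}$ and
$$\phi_p(\theta,\lambda)\triangleq N_p\lambda\big[\theta-\hat\mu_p-\lambda(\hat v_p+\beta(\lambda))\big].\tag{4}$$
The evidence is
$$V(\theta)\triangleq\max_{p\text{ completed},\ q\in\mathbb Z}\{\phi_p(\theta,2^q)-p-|q|\}.\tag{5}$$

**Divergence test.** Let $g_1=0$, $g_2(y)=y$ and $g_3(y)=-y$. Let $g_4,g_5,\dots$ list all bounded continuous piecewise-linear functions with finitely many rational knots and rational values at the knots. Insert zero functions as needed so that $g_j$ is $(1+\log j)$-Lipschitz. Define
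$$D_n(P,Q)\triangleq\max_{j\le n}\{P(g_j)-\log Q(e^{g_j})\}\ge0.$$
By (1) and bounded pointwise approximation, $D_n(\nu,Q)\uparrow\mathsf{KL}(\nu,Q)$ for $\nu,Q\in\mathcal P$.

Suppose the test has made $n$ probes, of which $n_i$ came from agent $i$. Let $\hat\nu_i$ be the empirical law of these $n_i$ rewards, or the point mass at zero if $n_i=0$. The evidence is
$$W(\theta)\triangleq\inf_{Q\in\mathcal Q(\theta)}\sum_in_iD_n(\hat\nu_i,Q_i)-N\log(2n^2).\tag{6}$$
When its $n$-th probe is requested in epoch $r$, the test sets $\theta_n\triangleq L_r$. Using the first $n-1$ probes, it chooses a probability vector $w(n)$ maximizing the upper semicontinuous function
$$w\mapsto\inf_{Q\in\mathcal Q(\theta_n)}\sum_iw_iD_n(\hat\nu_i,Q_i).$$
It then names an agent with the largest deficit
$$\sum_{t\le n}\big[(1-t^{-1/2})w_i(t)+t^{-1/2}/N\big]-n_i .$$

**Choice of test.** In epoch $r$, let $p$ be the first completed stage with
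$$p\,\sup_{\lambda>0}\phi_p(U_r,\lambda)\ge\ell_r.\tag{7}$$
If this stage exists and the divergence test has made fewer than $5pN_p$ probes, the divergence test is chosen. Otherwise the variance test is chosen.

The reason for this rule is that the divergence test is optimal in the limit but may learn slowly. Stage $p$ has gathered at least a $1/p$ fraction of the required evidence, so $pN_p$ estimates the cost of finishing with the variance test. Limiting the divergence test to this cost protects the finite-time bound, and we will show that the limit eventually never binds.

## 4. THEORETICAL GUARANTEE

Section 4.1 shows why the conjecture of [3] cannot simply be dropped. Section 4.2 states our bounds, which are proved in Sections 4.3 and 4.4.

### 4.1. The conjecture and its refutation

In FedUCB-UE, each agent first samples each arm once, and the results are communicated. Let $n_m(t)$ be the largest local count of arm $m$ at the last communication. Agent $i$ pulls an arm with $En_{i,m}<n_m$ if there is one. Otherwise, in round $t$ it maximizes
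$$B_{i,m}+\sqrt{8\log t/(N\max\{1,n_m-2\})}.$$
Here $B_{i,m}$ averages the last communicated local sample means, with the agent's own mean kept current. The maximum is our reading of [3, Eq. (4)] when $n_m\le2$. Theorem 1 of [3] assumes $E\ge M$ and the conjecture
$$\sum_t\mathbb P\{n_{i,m}(t)<n_m(t)/2-1\}<\infty\qquad\forall i,\ \forall m\ne1.\tag{8}$$

**Proposition 1** *Let $N\ge2$ and $\alpha\triangleq\frac{16N}{(N-1)(E-1)}<1$. Take two arms, one deterministic with global mean $0$ and one unit-variance Gaussian with global mean $\delta$. If $\delta<0$, FedUCB-UE violates (8). If $\delta>0$, its regret is at least $T^{1-\alpha-o(1)}$.*

For example, $N=E=20$ gives $\alpha<0.89$.

*Proof.* Let $Y_{i,j}$ be $\delta$ plus the noise in agent $i$'s $j$-th sample of the Gaussian arm, starting from $j=0$. The indices are unchanged if the $Y_{i,j}$ replace the rewards. Set
$$y\triangleq\frac{2N}{N-1}\Big(3+\sqrt{\tfrac{8\log T}{N(E-1)}}\Big),$$
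and take $T$ large enough that $y>4N$. Consider the event that all $Y_{i,0}$ and $Y_{1,1},\dots,Y_{1,E}$ lie in $[1,2]$, while $Y_{i,1}\le-y$ for $i\ge2$. Its probability is $e^{-(1+o(1))(N-1)y^2/2}=T^{-\alpha-o(1)}$.

In the first epoch the two bonuses are equal. On this event, agent 1 pulls the Gaussian arm $E$ times. Every other agent pulls it only once, because its estimate then falls to at most $2-y/(2N)<0$. The local counts are now $E+1,2,\dots,2$, so no pull of this arm is forced. Up to round $T$, its index is at most
$$2-\frac{(N-1)y}{2N}+\sqrt{\tfrac{8\log T}{N(E-1)}}=-1,$$
while the other index is nonnegative. Hence it is not pulled again by round $T$.

For $\delta>0$, this gives $R(T)\ge N\delta(T-E)T^{-\alpha-o(1)}$. For $\delta<0$, note that $\alpha<1$ forces $E>17$, so $2<(E+1)/2-1$. The $T$-th term of (8) for agent 2 is then at least $T^{-\alpha-o(1)}$, which is not summable. ∎

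### 4.2. Regret Bound

Let $b_m\triangleq\sqrt{\log(e+1/\Delta_m)}$ and $H\triangleq MN+\sum_{m\ne1}\Delta_m^{-2}$.

**Theorem 1** *On every instance,* FedUCB-SP *satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{m\ne1}c_m\Delta_m.\tag{9}$$
*Moreover, for every $T\ge3$,*
$$R(T)\le C\sum_{m\ne1}\left[\min\left\{\frac{\log T}{\Delta_m},\ \Big(\frac{\bar\sigma_m^2}{\Delta_m}+b_m\Big)\log T+\frac{\log(H\log T)}{\Delta_m}+Nb_m^3\right\}+NE\Delta_m\right].\tag{10}$$

**Theorem 2** *Every consistent algorithm, even one that communicates in every round, satisfies $\liminf_TR(T)/\log T\ge\sum_{m\ne1}c_m\Delta_m$ on every instance.*

**Proposition 2** *Fix the laws of arm $m$ and let $\mu_1\downarrow\mu_m$. Then $\limsup\Delta_m^2c_m\le2\bar\sigma_m^2$.*

Since $c_m\le2/\Delta_m^2$, the coefficient in (9) is at most one sixteenth of that in [3]. It never exceeds the guarantee of pooled UCB. By Proposition 2, an arm's contribution is strictly smaller than under that guarantee whenever $\bar\sigma_m<1$ and the gap is small enough. The quantity $\bar\sigma_m^2$ can also be $N$ times smaller than the average variance $\frac1N\sum_i\sigma_{i,m}^2$, which governs variance-adaptive rules applied to pooled rewards.

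We have not optimized $C$. The divergence test optimizes over distributions, and we make no claim about its running time. If that test is omitted, the algorithm uses only sample averages and one-dimensional maximization, and the proof of (10) still applies.

### 4.3. Proof of Theorem 1

We generate all rewards in advance, using independent sequences for each agent, arm and purpose (leader pulls, each part of each stage, and the divergence test). Thus all stages are defined and independent, whether or not they are reached. When one arm is under discussion, we omit its index.

**Step 1: the evidence is valid.** The first lemma adapts the inequality behind empirical Bernstein bounds [25] to unbounded rewards with an unknown center.

**Lemma 1** *If $X,X'$ are independent with law $Q\in\mathcal P$, then for all $\lambda>0$,*
$$\mathbb E\exp\{\lambda(\mu(Q)-X)-\lambda^2[(X-X')^2+\beta(\lambda)]\}\le1.$$

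*Proof.* For $\lambda\ge1$ we have $\beta(\lambda)\ge1/2$, and sub-Gaussianity suffices. Let $\lambda<1$, and translate so that $\mu(Q)=0$. For all real $z$,
$$e^{z-z^2}\le1+z+(-z-\tfrac12)_+.$$
Indeed, $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, and otherwise the left side is below $e^{-3/4}<\frac12$.

Put $z=\lambda(X'-X)$, multiply by $e^{-\lambda X'}$, and take expectations. The term $1+z$ contributes $\mathbb E[e^{-\lambda X'}(1+\lambda X')]\le1$. For the last term, use $y_+\le e^{ay-1}/a$ with $a=1/(4\lambda^2)$. Its contribution is at most
$$4\lambda^2\exp\Big\{\frac1{32\lambda^2}+\frac12\Big(\frac1{4\lambda}+\lambda\Big)^2-\frac1{8\lambda^2}-1\Big\}\le\lambda^2\beta(\lambda).$$
Finally, $1+\lambda^2\beta(\lambda)\le e^{\lambda^2\beta(\lambda)}$. ∎

**Lemma 2** *The functions $V_m$ and $W_m$ are nondecreasing in $\theta$. The probability that $V_m(\mu_m)$ or $W_m(\mu_m)$ ever reaches $\ell$ is at most $3e^{-\ell}$.*

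*Proof.* Monotonicity is immediate from the definitions. Condition on the first part of stage $p$, and apply Lemma 1 to each new pair of agent $i$ with $\lambda_i=\lambda2^p/u_i\le\lambda$. Since $\beta$ is increasing, the exponents sum to at least $\phi_p(\mu_m,\lambda)$. Hence $\mathbb Ee^{\phi_p(\mu_m,\lambda)}\le1$. Markov's inequality and $\sum_{p,q}e^{-p-|q|}<2$ give probability at most $2e^{-\ell}$ for $V_m$.

For each tuple $(j_1,\dots,j_N)$, the process
$$\exp\sum_in_i[\hat\nu_i(g_{j_i})-\log\nu_i(e^{g_{j_i}})]$$
is a nonnegative martingale starting at one, because probes are chosen predictably. Mix these processes with weights $\prod_i(2j_i^2)^{-1}$, whose sum is less than one. Taking $Q=\nu$ in (6) shows that the mixture dominates $e^{W_m(\mu_m)}$. Ville's maximal inequality gives probability at most $e^{-\ell}$ for $W_m$. ∎

**Step 2: the cost of the variance test.** Fix $m\ne1$ and $\ell\ge1$. Let $p_1$ be the first stage with $\max_q\{\phi_p(\mu_1,2^q)-p-|q|\}\ge\ell$. Let $p_2$ be the first stage with $p\sup_\lambda\phi_p(\mu_1,\lambda)\ge\ell$. Set
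$$\Pi_m(\ell)\triangleq14N_{p_1}+5p_2N_{p_2}.$$

**Lemma 3** *We have*
$$\sqrt{\mathbb E\,\Pi_m(\ell)^2}\le C\left[\min\Big\{\frac{\ell}{\Delta^2},\ \Big(\frac{\bar\sigma^2}{\Delta^2}+\frac b\Delta\Big)\ell+\frac{Nb^3}\Delta\Big\}+\frac{b^2}{\Delta^2}+N\right].$$

*Proof.* Let $k=2^p$ and $v_p\triangleq\mathbb E\hat v_p=\frac2N\sum_i\mathbb E[\sigma_i^2k/u_i]\le2$. We first show that
$$v_p\le C(\bar\sigma^2+\log(ek)/k).\tag{11}$$
If $\hat\sigma_i\ge\sigma_i$, then $\sigma_i^2k/u_i\le\sigma_i\hat\sigma$. Jensen's inequality gives $\mathbb E\hat\sigma\le\sqrt2\,\bar\sigma$, so these events contribute at most $C\bar\sigma^2$.

It remains to bound $\sigma_i^2\,\mathbb P\{\hat\sigma_i<\sigma_i\}$, and we may assume $\sigma_i^2\ge1/k$. The variable $\xi=(X-X')^2$ has mean $2\sigma_i^2$ and satisfies $\mathbb P\{\xi>y\}\le2e^{-y/4}$. Splitting at $8\log k$ and applying Cauchy–Schwarz to the tail gives $\mathbb E\xi^2\le16\sigma_i^2\log k+C/k$. By Chebyshev's inequality,
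$$\sigma_i^2\,\mathbb P\{\hat\sigma_i<\sigma_i\}\le\frac{\mathbb E\xi^2}{k\sigma_i^2}\le\frac{C\log(ek)}k.$$
This proves (11).

Next, choose $\lambda=2^q$ and $\kappa\ge1$ such that
$$\lambda(v_p+\beta(\lambda))\le\Delta/128\quad\text{whenever }2^p\ge\kappa.\tag{12}$$
We use two choices, one for each entry of the minimum.

(i) Take $\kappa=1$ and $\lambda\in(\Delta/1536,\Delta/768]$. This works because $v_p+\beta\le6$.

(ii) Suppose $\bar\sigma^2/\Delta+b\le1/\Delta$, since otherwise the first entry is the smaller one. Then $\Delta\le1$. Take $\kappa=b/\Delta$, and take $1/\lambda$ within a factor of two of a large universal multiple of $\bar\sigma^2/\Delta+b$. By (11), $v_p\le C(\bar\sigma^2+b\Delta)$ for $2^p\ge\kappa$. Also, $1/\lambda\ge4b$ gives $\beta(\lambda)\le4\Delta$. Hence (12) holds.

Put $h\triangleq2/(\lambda\Delta)$. Both choices satisfy $h\le C/\Delta^2$. We have $|q|\le Cb^2$ if $\Delta\le1$, and $|q|\le C+\log_2\Delta$ otherwise. Therefore
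$$h(|q|+\log(2+h))\le C(1+b^2/\Delta^2).\tag{13}$$

Suppose $2^p\ge\kappa$ and $N_p\ge h$. The estimate $\hat\mu_p$ is unbiased with variance $v_p/(2N_p)$. By (12) and the inequalities of Markov and Chebyshev, each of the events
$$\{\lambda(\hat v_p+\beta(\lambda))>\Delta/4\},\qquad\{\hat\mu_p-\mu_m>\Delta/4\}$$
has probability at most $1/32$. Thus $\phi_p(\mu_1,\lambda)\ge N_p/h$ with probability at least $15/16$, independently across such stages. Starting from any fixed such stage, the number $\Gamma$ of failures before the first success obeys $\mathbb P\{\Gamma\ge j\}\le16^{-j}$. In particular, $\mathbb E[(1+\Gamma)^24^\Gamma]\le C$.

Let $p'$ be the first stage from which $2^p\ge\kappa$ and $N_p\ge h(\ell+p+|q|)$ always hold. Let $p''$ be the first stage with $2^p\ge\kappa$, $N_p\ge h$ and $pN_p\ge h\ell$. Minimality and $p\le\log_2N_p$ give
$$N_{p'}+p''N_{p''}\le C\big[N\kappa\log(2\kappa)+h(\ell+|q|+\log(2+h))\big].$$
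We have $p_1\le p'+\Gamma'$ and $p_2\le p''+\Gamma''$, where $\Gamma'$ and $\Gamma''$ have the tail bound above. Hence the right side, with a larger $C$, also bounds $\sqrt{\mathbb E\Pi_m(\ell)^2}$. Substitute the two choices and use (13), noting that $\kappa\log(2\kappa)\le Cb^3/\Delta$ in (ii). ∎

**Step 3: proof of (10).** Let $\bar r=\lceil T/E\rceil$. The claim is trivial if $\bar r\le M$. Otherwise set $\ell=\ell_{\bar r}\le3\log T$. Let $k_m$, $P_m$ and $S$ be the leader count of arm $m$, its number of probes, and the clock after epoch $\bar r$. Then $S\le\bar r$ and
$$R(T)\le\sum_{m\ne1}\Delta_m(NE\,\mathbb Ek_m+\mathbb EP_m).\tag{14}$$

Call a clock value $s\ge M$ *bad* if $|\widehat X_m(k)-\mu_m|>\mathsf{rad}(k,s)$ for some $m,k$, and *good* otherwise. It is bad with probability at most $2M\sum_k(2ks)^{-3}\le s^{-2}$. Let $Z$ be the number of bad values plus the number of $r\ge3$ for which $V_1(\mu_1)$ or $W_1(\mu_1)$ ever reaches $\ell_r$. Lemma 2 and $\sum_re^{-\ell_r}<\infty$ give $\mathbb EZ\le C$.

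*Probes.* At most $Z$ probes occur at bad clock values. At a good value, $U_r\ge\mu_1$. In such an epoch, arm $m\ne1$ is cleared if its stage $p_1$ is complete, and any stage selected by (7) is at most $p_2$. Hence at most $\Pi_m(\ell)$ probes of arm $m$ occur at good values, and
$$P_m\le Z+\Pi_m(\ell).\tag{15}$$

*Leaders.* Suppose $m\ne1$ leads epoch $r>M$, having led $k$ earlier epochs. Put $A_m\triangleq24/(K\Delta_m^2)$. One of three cases holds.

**Case (1):** $U_r<\mu_1$. Then $s$ is bad. Either arm 1 is cleared, so its evidence at $\mu_1$ has reached $\ell_r$, or a probe advances $s$. This case occurs at most $Z$ times.

**Case (2):** $\widehat X_m(k)\ge\mu_m+\Delta_m/2$. The total number $Y_m$ of such $k$ satisfies $\mathbb EY_m\le\sum_ke^{-Kk\Delta_m^2/8}\le A_m$.

**Case (3):** $\mathsf{rad}(k,s)\ge\Delta_m/2$, that is, $k\le A_m\log(2ks)$. Since $\log(2ks)\le\log(4A_ms)+k/(2A_m)$, this implies $k\le2A_m\log(4A_ms)$.

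Using also $k,s\le\bar r$, we obtain
$$k_m\le1+Z+Y_m+2A_m\min\{\log(2\bar r),\log(1+4A_mS)\}.\tag{16}$$

*The clock.* Arm 1 is probed only when another arm leads, so $S\le M+\sum_{m\ne1}(P_m+k_m)$. Lemma 3, (15), (16) and $\log(1+x)\le\sqrt x$ yield
$$\mathbb ES\le CH^2\ell+CH^{3/2}\sqrt{\mathbb ES}.$$
Thus $\mathbb ES\le CH^3\ell$. Jensen's inequality in (16) now gives
$$\mathbb Ek_m\le C+\frac C{K\Delta_m^2}\min\{\log T,\log(H\log T)\}.\tag{17}$$

Insert (15), (17) and Lemma 3 into (14), and use $NE\le2K$. The only term not already in (10) is $b_m^2/\Delta_m$. We always have $b_m^2\le C\log(H\log T)$, and $b_m^2\le C\log T$ when $\Delta_m\ge1/T$. When $\Delta_m<1/T$, use $\Delta_mP_m\le1$ in place of Lemma 3. This proves (10).

**Step 4: growth of the divergence evidence.**

**Lemma 4** *Fix $m\ne1$. Almost surely, the following holds. If its divergence test makes infinitely many probes, $\theta_n\to\mu_1$, and $\theta_n\le\mu_1$ eventually, then the evidence after $n$ probes satisfies $\liminf_nW(\mu_1)/n\ge1/c_m$.*

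*Proof.* Fix a feasible $x$. Let $w^*=x/\sum_ix_i$ and $0<\gamma<1/\sum_ix_i$. We claim that for some $J$,
$$\sum_iw_i^*D_J(\nu_i,Q_i)\ge\gamma\qquad\forall Q\in\mathcal Q(\mu_1-1/J).\tag{18}$$
Otherwise choose a violating $Q^J$ for each $J$. Since $D_3(\nu,Q)\ge|\mu(\nu)-\mu(Q)|-\frac12$, the means of all $Q_i^J$ are bounded. Sub-Gaussianity then gives tightness, together with uniform integrability of $y$ and of each $e^{\lambda y}$.

A subsequence therefore converges weakly to some $Q\in\mathcal Q(\mu_1)$, with $Q^J_i(e^{g_j})\to Q_i(e^{g_j})$ for all $i,j$. It follows that $\sum_iw_i^*D_n(\nu_i,Q_i)\le\gamma$ for every $n$. Letting $n\to\infty$ contradicts the feasibility of $x$. This proves (18).

The deficits sum to one before each probe, so the named agent has a positive deficit. Hence all deficits stay above $-1$. They sum to zero after each probe, so each is then at most $N$. For $n\ge4N^4$, this gives
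$$n_i\ge\sum_{t\le n}(1-t^{-1/2})w_i(t)+\frac{\sqrt n}{2N}.\tag{19}$$

Let $\epsilon_n\triangleq\max_{i,\,j\le n+1}|\hat\nu_i(g_j)-\nu_i(g_j)|$ after $n$ probes. For an $L$-Lipschitz $g$, symmetrization gives
$$\mathbb Ee^{t(g(X)-\nu_i(g))}\le\mathbb E\cosh(tL(X-X'))\le e^{t^2L^2}.$$
The average of $k$ samples thus deviates by more than $\epsilon$ with probability at most $2e^{-k\epsilon^2/(4L^2)}$. The union bound over $i$, $j\le n+1$ and $\sqrt n/(2N)\le k\le n$ is summable in $n$. By Borel–Cantelli, $\epsilon_n\to0$ almost surely.

For large $t$ we have $t\ge J$ and $\mathcal Q(\mu_1)\subseteq\mathcal Q(\theta_t)\subseteq\mathcal Q(\mu_1-1/J)$. Replacing $\hat\nu_i$ by $\nu_i$ changes $D_t$ by at most $\epsilon_{t-1}$, uniformly in $Q_i$. Comparing $w(t)$ with $w^*$ therefore gives
$$\sum_iw_i(t)D_t(\nu_i,Q_i)\ge\gamma-2\epsilon_{t-1}\qquad\forall Q\in\mathcal Q(\mu_1).$$
By (19) and $D_n\ge D_t\ge0$, uniformly over $Q\in\mathcal Q(\mu_1)$,
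$$\sum_in_iD_n(\hat\nu_i,Q_i)\ge\sum_{t\le n}(1-t^{-1/2})\sum_iw_i(t)D_t(\nu_i,Q_i)-n\epsilon_n\ge(\gamma-o(1))n.$$
The penalty in (6) is $o(n)$. Optimizing over $\gamma$ and $x$ finishes the proof. ∎

**Step 5: proof of (9).** Call an epoch *regular* if its clock value is good and arm 1 leads. By (17), suboptimal leaders cause $o(\log T)$ regret. The expected number of probes in irregular epochs is at most $\mathbb EZ+\sum_{m\ne1}\mathbb Ek_m=o(\log T)$.

Fix $m\ne1$, and let $P'(r)$ count its probes in regular epochs up to $r$. Since $P'(r)\le\Pi_m(\ell_r)$, Lemma 3 shows that $P'(r)/\ell_r$ is bounded in $L^2$ and hence uniformly integrable. For the upper bound in (9), it therefore suffices to prove
$$\limsup_rP'(r)/\ell_r\le c_m\quad\text{almost surely}.\tag{20}$$

We may assume $P'(r)\to\infty$. Then $s\to\infty$, so $s$ is eventually good. By (16), suboptimal arms lead $O(\log r)$ of the first $r$ epochs, so $\mathsf{rad}(k_1,s)\to0$. Consequently $L_r\to\mu_1$ with $L_r\le\mu_1$ eventually, and $U_r\to\mu_1$ along regular epochs.

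*Divergence probes.* If arm $m$ is probed in a regular epoch $r$, then $W(\mu_1)\le W(U_r)<\ell_r$. By Lemma 4, the number $n$ of divergence probes made so far satisfies
$$n\le(c_m+o(1))\ell_r.\tag{21}$$
This also holds trivially if $n$ stays bounded. It remains to show that the regular variance probes number $o(\ell_r)$.

*Variance probes.* By Chebyshev's inequality and Borel–Cantelli, almost surely as $p\to\infty$,
$$\frac{u_i}{2^p}\to\omega_i\triangleq1+\frac{\sigma_i}{\bar\sigma},\qquad\hat\mu_p\to\mu_m,\qquad\hat v_p\to v\triangleq\frac2N\sum_i\frac{\sigma_i^2}{\omega_i},$$
again with $0/0=0$. Define
$$\rho\triangleq\sup_{\lambda>0}\lambda[\Delta-\lambda(v+\beta(\lambda))]\in(0,\infty).$$
This supremum is continuous in $(\Delta,v)$, because locally it can be restricted to a bounded range of $\lambda$.

We claim that $c_m\le4/\rho$. For $Q\in\mathcal Q(\mu_1)$, apply (1) to the product laws $\nu_i^{\otimes2}$ and $Q_i^{\otimes2}$. Use the exponent of Lemma 1 for $Q_i$ with $\lambda_i=\lambda/\omega_i$. This gives
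$$2\,\mathsf{KL}(\nu_i,Q_i)\ge\lambda_i(\mu(Q_i)-\mu(\nu_i))-\lambda_i^2(2\sigma_i^2+\beta(\lambda_i)).$$
Multiply by $\omega_i/N$, sum over $i$, and optimize over $\lambda$ to obtain $\frac2N\sum_i\omega_i\mathsf{KL}(\nu_i,Q_i)\ge\rho$. Hence $x_i=2\omega_i/(N\rho)$ is feasible. Since $\sum_i\omega_i\le2N$, the claim follows.

By continuity, there is a finite random $p_0$ such that, in all sufficiently late regular epochs,
$$\tfrac12\rho N_p\le\sup_\lambda\phi_p(U_r,\lambda)\le\tfrac{10}9\rho N_p\qquad\forall p\ge p_0.$$
In late regular epochs no stage $p<p_0$ satisfies (7), because $\ell_r\to\infty$. If a completed stage does satisfy (7), then $5pN_p\ge4.5\,\ell_r/\rho$. By (21) and $c_m\le4/\rho$, the divergence test is then chosen.

A late regular variance probe thus requires that no completed stage satisfy (7). In that case the last completed stage has $p<p_0$ or $pN_p<2\ell_r/\rho$. Either way, the variance test has made at most $14N_{p+1}=o(\ell_r)$ probes. This proves (20).

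Finally, FedUCB-SP is consistent by (10), so Theorem 2 turns the upper bound into the limit (9). ∎

### 4.4. Proofs of Theorem 2 and Proposition 2

A change of measure needs alternatives whose mean is strictly above $\mu_1$, whereas (3) allows equality. The next lemma closes this gap without leaving $\mathcal P$.

**Lemma 5** *Let $\nu,Q\in\mathcal P$ with $\mathsf{KL}(\nu,Q)<\infty$, and let $\eta>0$. Some $Q'\in\mathcal P$ has $\mu(Q')>\mu(Q)$ and $\mathsf{KL}(\nu,Q')\le\mathsf{KL}(\nu,Q)+\eta$.*

*Proof.* Translate so that $\mu(Q)=0$, and put $G(\lambda)=Q(e^{\lambda y})$. Fix $\epsilon\in(0,1)$. For $\delta>0$, let $Q'$ be the measure $(1-\epsilon)e^{\delta y-\delta^2/2}Q(dy)$ plus an atom of mass $\pi\ge\epsilon$ at $y_0$. Choose $\pi$ and $y_0$ so that $Q'$ has mass one and mean $\delta$. As $\delta\to0$, we have $\pi\to\epsilon$ and $y_0\to0$.

The centered moment generating function of $Q'$ is
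$$F(\lambda)=(1-\epsilon)e^{-\lambda\delta-\delta^2/2}G(\lambda+\delta)+\pi e^{\lambda(y_0-\delta)}.$$
Since $G''(0)\le1$, there is $\lambda_0>0$ with $(1-\epsilon)G''<1$ on $[-\lambda_0,\lambda_0]$. On this interval $F''\to(1-\epsilon)G''$ uniformly. As $F(0)=1$ and $F'(0)=0$, we get $F(\lambda)\le1+\lambda^2/2$ there for small $\delta$.

The first term of $F$ is always at most $(1-\epsilon)e^{\lambda^2/2}$. For small $\delta$, the second is at most $\epsilon e^{\lambda^2/2}$ for all $|\lambda|\ge\lambda_0$. Thus $Q'\in\mathcal P$. Finally,
$$\mathsf{KL}(\nu,Q')\le\mathsf{KL}(\nu,Q)-\log(1-\epsilon)-\delta\mu(\nu)+\delta^2/2.$$
Take $\epsilon$ and then $\delta$ small. ∎

*Proof of Theorem 2.* We use the change-of-measure argument of [26]. Fix $m\ne1$. Replace its laws by $Q\in\mathcal P^N$, with average mean above $\mu_1$ and all $\mathsf{KL}(\nu_{i,m},Q_i)$ finite. Let $f_T$ and $f_T'$ be the expected fractions of pulls outside arm $m$ in the original and new instances. Consistency gives $f_T\to1$ and $f_T'=o(T^{a-1})$ for all $a>0$. The chain rule and data processing yield
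$$\sum_i\mathbb E[n_{i,m}(T)]\,\mathsf{KL}(\nu_{i,m},Q_i)\ge f_T\log(1/f_T')-\log2\ge(1-o(1))\log T.\tag{22}$$

Take a sequence of horizons attaining $\liminf_T\sum_i\mathbb En_{i,m}(T)/\log T$, which we may assume is finite. Pass to a subsequence on which $\mathbb En_{i,m}(T)/\log T\to x_i$ for each $i$. By (22) and Lemma 5, $\sum_ix_i\mathsf{KL}(\nu_{i,m},Q_i)\ge1$ for every $Q\in\mathcal Q(\mu_1)$ with finite divergences. Hence $(x_i+\epsilon)_i$ is feasible for all $\epsilon>0$, and $\sum_ix_i\ge c_m$. Multiply by $\Delta_m$ and sum over $m$. ∎

*Proof of Proposition 2.* Fix $\epsilon>0$ and put $\tau_i=\sigma_i+\epsilon$. We claim that for all sufficiently small $\lambda>0$ and all $Q_i\in\mathcal P$, with $d_i=\mu(Q_i)-\mu(\nu_i)$,
$$\mathsf{KL}(\nu_i,Q_i)\ge\lambda d_i-\lambda^2\tau_i^2/2.\tag{23}$$
Choose $a>\frac12$ with $a\sigma_i^2<\tau_i^2/2$. There is $z_0\in(0,1)$ such that $e^{z-az^2}\le1+z$ for $z\ge-z_0$. The left side is increasing for $z<0$, so $e^{z-az^2}\le1+z+(-z-z_0)_+$ for all $z$.

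If $d_i>z_0/(2\lambda)$, then $d_i\ge2\lambda$ for small $\lambda$, and (2) gives (23). Otherwise apply (1) with $g=z-az^2$ and $z=\lambda(\mu(\nu_i)-y)$. The sub-Gaussian tail of $Q_i$ gives
$$\mathsf{KL}(\nu_i,Q_i)\ge\lambda d_i-a\lambda^2\sigma_i^2-\lambda\int_{z_0/(2\lambda)}^\infty e^{-y^2/2}dy.$$
The last term is $o(\lambda^2)$ uniformly in $Q_i$, which proves (23).

Let $\bar\tau=\frac1N\sum_i\tau_i$, $\lambda_i=\Delta/(\tau_i\bar\tau)$ and $x_i=2/(N\Delta\lambda_i)$. For small $\Delta$ and $Q\in\mathcal Q(\mu_1)$, (23) gives
$$\sum_ix_i\mathsf{KL}(\nu_i,Q_i)\ge\frac2{N\Delta}\Big(N\Delta-\frac{N\Delta}2\Big)=1.$$
Thus $c_m\le\sum_ix_i=2\bar\tau^2/\Delta^2$. Let $\Delta\to0$ and then $\epsilon\to0$. ∎

## 5. ANALYTICAL COMPARISON

We compare coefficients of $\log T$ on two models with $M=2$ and gap $\Delta$.

**Model 1:** arm 2 is unit-variance Gaussian at every agent.

**Model 2:** arm 2 is unit-variance Gaussian at agent 1 and deterministic at the others, so $\bar\sigma_2=1/N$.

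An algorithm uses *equal exploration* if $\mathbb En_{i,m}(T)-\mathbb En_{j,m}(T)=o(\log T)$ for all $i,j$ and $m\neq1$. In the table, $o(1)$ refers to $\Delta\to0$.

| $\limsup_T R(T)/\log T$ | Model 1 | Model 2 |
|---|---|---|
| Bound of [3], assuming (8) | $\le32/\Delta$ | $\le32/\Delta$ |
| Bound for pooled UCB | $\le2/\Delta$ | $\le2/\Delta$ |
| Any consistent algorithm with equal exploration | $\ge2/\Delta$ | $\ge2/(N\Delta)$ |
| Any consistent algorithm satisfying (8) | $\ge2/\Delta$ | $\ge(N+1)/(N^2\Delta)$ |
| FedUCB-SP | $2/\Delta$ | $(2+o(1))/(N^2\Delta)$ |

The last three entries for Model 1 follow from Theorems 1 and 2. For Model 2, shift only agent 1's mean by slightly more than $N\Delta$. Then (22) shows that every consistent algorithm has
$$\liminf_T\mathbb En_{1,2}(T)/\log T\ge2/(N\Delta)^2.\tag{24}$$
Equal exploration imposes this cost on all $N$ agents, which gives the third row.

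Under (8), the probability that some agent has $n_{i,2}(T)<n_2(T)/2-1$ is summable, so it is $o(1/T)$ along a subsequence. Since $n_2(T)\ge n_{1,2}(T)-E$, along that subsequence $\mathbb En_{i,2}(T)\ge\frac12\mathbb En_{1,2}(T)-O(1)$ for every $i$. This gives the fourth row. The last row follows from (9), Proposition 2 and (24).

Equal exploration can therefore lose a factor arbitrarily close to $N$. It never needs to lose more. If every agent copies each probe of FedUCB-SP and the extra rewards are ignored, the coefficient is at most $N\sum_mc_m\Delta_m$.

## 6. CONCLUSIONS

We have determined the optimal coefficient of $\log T$ for FMAB with unknown sub-Gaussian rewards. FedUCB-SP attains it on every instance under periodic communication and also has a variance-adaptive finite-time bound. The results confirm the premise of [3] that agents benefit from exploring for different durations. However, the full benefit can require counters far more unequal than (8) permits. Two questions remain open: an efficient implementation of the divergence test, and an extension to networks without a server.

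## 7. REFERENCES

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[2] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Advances in Applied Mathematics*, vol. 17, 1996.

[3] Z. Yan, Q. Xiao, T. Chen, and A. Tajer, "Federated multi-armed bandit via uncoordinated exploration," in *Proc. ICASSP*, 2022.

[4] C. Shi and C. Shen, "Federated multi-armed bandits," in *Proc. AAAI*, 2021.

[5] C. Shi, C. Shen, and J. Yang, "Federated multi-armed bandits with personalization," in *Proc. AISTATS*, 2021.

[6] Z. Zhu, J. Zhu, J. Liu, and Y. Liu, "Federated bandit: A gossiping approach," in *Proc. ACM SIGMETRICS*, 2021.

[7] H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao, "Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication," in *Proc. UAI*, 2025.

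[8] Z. Hu, Z. Wang, and C. Chen, "A near-optimal best-of-both-worlds algorithm for federated bandits," in *Proc. ICLR*, 2026.

[9] C. Réda, S. Vakili, and E. Kaufmann, "Near-optimal collaborative learning in bandits," in *Proc. NeurIPS*, 2022.

[10] A. Shidani and S. Vakili, "Optimal regret bounds for collaborative learning in bandits," in *Proc. ALT*, 2024.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[12] J.-Y. Audibert, R. Munos, and C. Szepesvári, "Exploration–exploitation tradeoff using variance estimates in multi-armed bandits," *Theoretical Computer Science*, vol. 410, 2009.

[13] S. Panda and S. Agrawal, "Regret tail characterization of optimal bandit algorithms with generic rewards," *arXiv:2604.14876*, 2026.

[14] A. Ramdas, "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," *arXiv:2612.15875*, 2026.

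[15] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

[16] J. Kirschner, T. Lattimore, C. Vernade, and C. Szepesvári, "Asymptotically optimal information-directed sampling," in *Proc. COLT*, 2021.

[17] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *Proc. AISTATS*, 2020.

[18] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[19] J. Neyman, "On the two different aspects of the representative method," *Journal of the Royal Statistical Society*, vol. 97, 1934.

[20] A. Carpentier and R. Munos, "Finite time analysis of stratified sampling for Monte Carlo," in *Proc. NeurIPS*, 2011.

[21] Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, and W. M. Koolen, "A/B/n testing with control in the presence of subpopulations," in *Proc. NeurIPS*, 2021.

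[22] J. V. Spertus, M. Sridhar, and P. B. Stark, "Sequential stratified inference for the mean," arXiv preprint, 2024.

[23] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," *arXiv:2612.05673*, 2026.

[24] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[25] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *Journal of the Royal Statistical Society, Series B*, vol. 86, 2024.

[26] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, 2019.
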